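# A sharp trade-off between function and gradient evaluations for deterministic methods in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, how many calls of the oracle a deterministic method needs to find an $\epsilon$-stationary point of a smooth nonconvex function of two variables when at most $m$ of the calls are function evaluations. Suppose that the gradient is $L$-Lipschitz, that the initial gap is at most $\Delta$, and that both bounds are known. For large $\kappa=L\Delta\epsilon^{-2}$, the answer is $\kappa/(m+1)+\sqrt\kappa$. Thus $m$ function evaluations divide the complexity by a factor of order $m$, and no more, until $m$ reaches $\sqrt\kappa$. We prove corresponding matching bounds when a sublevel set of the gradient norm lies in a known ball, and when a derivative of higher order is Lipschitz continuous. As a corollary, we obtain the optimal order of the total cost when function evaluations are more expensive than gradient evaluations.

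**Keywords** Unconstrained optimization · Objective-function-free methods · Worst-case complexity · Lower bounds

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth, bounded from below and possibly nonconvex. The goal is to find an $\epsilon$-stationary point, that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Standard trust-region methods evaluate $f$ at every iteration. Motivated by applications in which this is expensive, Grapiglia and Stella [5] proposed AdaTrust, a trust-region method that never evaluates $f$ (see also [6]). Its conservative variant needs $\mathcal O(\epsilon^{-2})$ gradient evaluations. Its flexible variant needs $\mathcal O(|\log\epsilon|\,\epsilon^{-2})$ under additional assumptions, which include the boundedness of

$$\mathcal F(x_0)=\{x:\ \|\nabla f(x)\|\le\|\nabla f(x_0)\|\}. \tag{1.2}$$

The experiments in [5] compare the two approaches through weighted sums of the number $FE$ of function evaluations and the number $GE$ of gradient evaluations.

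Evaluating $f$ always and evaluating it never are two extreme policies. This suggests the following question: *if a method can afford $m$ function evaluations, how many gradient evaluations can they save?*

In high dimension they save at most a constant factor [2]. On the real line, $\mathcal O(|\log\epsilon|)$ of them already reduce the deterministic complexity from $\Theta(\epsilon^{-2})$ to $\Theta(|\log\epsilon|)$ [4]. In the plane, the two ends of the range have been studied.

- With unrestricted function evaluations, the deterministic complexity is $\Theta(\epsilon^{-1})$ on $\mathbb R^2$ [8] and $\Theta(\epsilon^{-1/2})$ for KKT points on a square [1, 8, 12].
- With no function evaluations, it is $\Theta(\epsilon^{-2})$ on $\mathbb R^2$ [4] and $\mathcal O(\epsilon^{-1})$ on a square [13].

For higher-order smoothness or oracles see [13, 14, 15], and for other fixed dimensions see [15, 16]. We are not aware of matching bounds for intermediate budgets. In particular, the bounds quoted above leave open whether logarithmically many function evaluations give the full benefit in the plane, as they do on the line.

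In this paper we answer the question for deterministic methods and $n=2$. Suppose that the $p$th derivative of $f$ is $L$-Lipschitz, that $f(x_0)-\inf f\le\Delta$, and that $\mathcal F(x_0)$ lies within distance $R$ of $x_0$. These bounds are known to the method, and one of $\Delta$ and $R$ may be infinite. Define

$$D=\min\left\{R,\frac{\Delta}{\epsilon}\right\},\qquad \kappa=\frac{LD^p}{\epsilon}. \tag{1.3}$$

We show that, for large $\kappa$ and every $m\ge0$, the optimal number of calls of the oracle with at most $m$ function evaluations is

$$\Theta\left(\Big(\frac{\kappa}{m+1}\Big)^{1/p}+\kappa^{1/(p+1)}\right), \tag{1.4}$$

with constants that depend only on $p$. For $p=1$ this reads

$$\frac{L\Delta}{(m+1)\epsilon^2}+\frac{\sqrt{L\Delta}}{\epsilon}\quad\text{if } R=+\infty,\qquad\quad \frac{LR}{(m+1)\epsilon}+\sqrt{\frac{LR}{\epsilon}}\quad\text{if } R\le\frac{\Delta}{\epsilon}.$$

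The upper bound combines known devices. Our main contribution is the lower bound. It covers all budgets with one construction, and it remains valid when every call also returns all derivatives of positive order.

Section 2 presents the algorithm and its analysis. Section 3 contains the lower bound and its consequences, and Section 4 gives concluding remarks. Two auxiliary lemmas are proved in the Appendix.

## 2 Algorithm and its worst-case complexity analysis

From now on $n=2$. We fix an integer $p\ge1$, a point $x_0$, numbers $L,\epsilon>0$, and $\Delta,R\in(0,+\infty]$, not both infinite. We work under the following assumptions:

**A1.** $f$ is $p$ times differentiable, and $\nabla^pf$ is $L$-Lipschitz in the norm induced by the Euclidean norm.

**A2.** $f$ is bounded from below and $f(x_0)-\inf f\le\Delta$.

**A3.** $\|x-x_0\|\le R$ for all $x\in\mathcal F(x_0)$.

Assumption A3 is a quantitative form of assumption A4 in [5], and it is void when $R=+\infty$. A *call of the oracle* is one evaluation of $f$ or one evaluation of $\nabla f$. A *deterministic method* chooses each call, and its output, as a function of the data above and of the previous answers. Only calls are counted.

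Our algorithm shrinks a rectangle that contains an approximate stationary point. It uses two kinds of interpolation.

First, let $\Gamma:[0,\ell]\to\mathbb R^2$ be a polygonal path with at most four segments, parametrized by arc length, and let $\psi=f\circ\Gamma$. Given integers $q\ge1$ and $j\ge0$, the *$(q,j)$-model* $\hat\psi$ of $\psi$ is built as follows. Split each segment into $q$ equal pieces. On each piece, interpolate $\psi'$ at $p$ distinct interior points by a polynomial of degree at most $p-1$. Call the resulting piecewise polynomial $\pi$.

- If $j=0$, set $\hat\psi(t)=\int_0^t\pi$.
- If $j\ge1$, split $[0,\ell]$ into $j$ equal intervals. On the interval with midpoint $t_i$, set $\hat\psi(t)=\psi(t_i)+\int_{t_i}^t\pi$. At a common endpoint take the smaller value, so that $\hat\psi$ is lower semicontinuous.

This model costs $j$ function evaluations and at most $4pq$ gradient evaluations.

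Second, let $Q$ be a square with side $r$. Let $g_Q$ be the polynomial vector field, of degree at most $p-1$ in each variable, that interpolates $\nabla f$ at the centers of the $p^2$ equal subsquares of $Q$. This interpolation reproduces the Taylor polynomial of degree $p-1$ of $\nabla f$ at the center of $Q$. Hence A1 gives

$$\|\nabla f(x)-g_Q(x)\|\le\beta_pLr^p\quad\text{for all }x\in Q, \tag{2.1}$$

where $\beta_p$ is one plus the Lebesgue constant of the grid, and depends only on $p$.

Given a budget $m\ge0$, define $\bar q=40\,\big(2\cdot10^5\,\kappa/(m+1)\big)^{1/p}$, $a_k=(2/3)^{\lfloor k/2\rfloor}$ and

$$r_k=10Da_k,\quad q_k=\big\lceil \bar q\,a_k^{1/4}\big\rceil,\quad j_k=\Big\lfloor\frac{m\,a_k^{1/4}}{25}\Big\rfloor,\quad \eta_k=\frac{L(4r_k)^{p+1}}{(j_k+1)q_k^p}. \tag{2.2}$$

**Algorithm 1. Parallel trap with a budget of $m$ function evaluations**

**Step 0.** If $\|\nabla f(x_0)\|\le\epsilon$, return $x_0$. Set $Q_0=x_0+[-5D,5D]^2$, $\sigma_0=\epsilon/4$ and $k:=0$. If $D=\Delta/\epsilon$, set $\bar x_0=x_0$. Otherwise, build the $(q_0,j_0)$-model along the boundary of $S=x_0+[-R,R]^2$, and let $\bar x_0\in\partial S$ be a point where it is minimal.

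**Step 1.** If $k$ is even and $\beta_pLr_k^p\le\epsilon/4$, return a minimizer of $\|g_{Q_k}\|$ over $Q_k$.

**Step 2.** Divide $Q_k$ into three equal parts by two cuts orthogonal to a longest side. Let $\Gamma$ go from $\bar x_k$ to an endpoint of the first cut, along this cut, along a side of $Q_k$ to the second cut, and along the second cut. Build the $(q_k,j_k)$-model $\hat\psi$ on $\Gamma$.

**Step 3.** Let $t^*$ minimize $\Phi(t)=\hat\psi(t)+\sigma_k\|\Gamma(t)-\bar x_k\|$. If $\Phi(t^*)\le\Phi(0)-2\eta_k$, set $\bar x_{k+1}=\Gamma(t^*)$. Otherwise, set $\bar x_{k+1}=\bar x_k$.

**Step 4.** Obtain the closed rectangle $Q_{k+1}$ by removing from $Q_k$ an outer third that is farthest from $\bar x_{k+1}$. Set $\sigma_{k+1}=\sigma_k+25\eta_k/r_k$ and $k:=k+1$, and go to Step 1.

**Remark 1** The use of two parallel cuts is due to Bubeck and Mikulincer [1], and we follow the version of Hollender and Zampetakis [8]. Trapping algorithms that use only gradients appear in [10, 13]. Algorithm 1 differs in that the integration of the gradient is restarted from a few exact values, which are allotted to the iterations by (2.2).

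**Remark 2** The longest side of $Q_k$ has length $r_k$, and $Q_k$ is a square when $k$ is even. The path in Step 2 lies in $Q_k$ and has length at most $(\sqrt2+7/3)r_k\le4r_k$. The path in Step 0 has length $8R\le4r_0$.

By Remark 2 and the next lemma, the model used at iteration $k$ has error at most $\eta_k$, up to an additive constant.

**Lemma 1** *Suppose that A1 holds. Then the $(q,j)$-model satisfies, for some constant $C$,*

$$|\hat\psi(t)-\psi(t)-C|\le\frac{L\ell^{p+1}}{(j+1)q^p}\quad\text{for all }t\in[0,\ell].$$

*Proof* On each piece, the derivative of order $p-1$ of $\psi'$ is $L$-Lipschitz. The error formula for polynomial interpolation gives $|\pi-\psi'|\le L(\ell/q)^p$. If $j=0$, take $C=-\psi(0)$ and integrate over a length at most $\ell$. If $j\ge1$, take $C=0$ and integrate over a length at most $\ell/(2j)\le\ell/(j+1)$. □

We say that $(Q,x,\sigma)$ is a *trap* if $x\in Q$ and

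$$f(y)+\sigma\|y-x\|>f(x)\quad\text{for all }y\in\partial Q. \tag{2.3}$$

In this case, any minimizer of $f(\cdot)+\sigma\|\cdot-x\|$ over $Q$ is interior to $Q$, and so it is a $\sigma$-stationary point of $f$.

**Lemma 2** *Suppose that A1–A3 hold and $\|\nabla f(x_0)\|>\epsilon$. Then every triple $(Q_k,\bar x_k,\sigma_k)$ generated by Algorithm 1 is a trap, and $\sigma_k\le\epsilon/2$.*

*Proof* By (2.2), $j_k+1\ge\max\{1,ma_k^{1/4}/25\}\ge(m+1)a_k^{1/4}/26$. Therefore,

$$\frac{25\eta_k}{r_k}=\frac{100L(40Da_k)^p}{(j_k+1)q_k^p}\le\frac{2600}{2\cdot10^5}\,\epsilon\,a_k^{(3p-1)/4}\le\frac{\epsilon\,a_k^{1/2}}{50}. \tag{2.4}$$

Since $\sum_ka_k^{1/2}<11$, we get $\sigma_k\le\epsilon/2$. For the trap property at $k=0$ there are two cases.

**Case I** $D=\Delta/\epsilon$.

For $y\in\partial Q_0$, A2 gives $f(y)+\sigma_0\|y-x_0\|\ge f(x_0)-\Delta+5\Delta/4>f(x_0)$.

**Case II** $D=R<\Delta/\epsilon$.

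We claim that $f(y)\ge\min_{\partial S}f$ for all $y\notin S$. Suppose that this fails at some $y$. By A2, the function $f(\cdot)+\epsilon\|\cdot-y\|$ attains its minimum over $\mathbb R^2\setminus\operatorname{int}S$. Its value at $y$ is smaller than its values on $\partial S$, so the minimizer lies outside $S$. The minimizer is then $\epsilon$-stationary and belongs to $\mathcal F(x_0)$, contradicting A3.

By Lemma 1 and (2.4), $f(\bar x_0)\le\min_{\partial S}f+2\eta_0$ and $\eta_0\le\epsilon R/125$. For $y\in\partial Q_0$ we have $\|y-\bar x_0\|\ge4R$, and so

$$f(y)+\sigma_0\|y-\bar x_0\|\ge f(\bar x_0)-2\eta_0+\epsilon R>f(\bar x_0).$$

Now assume that $(Q_k,\bar x_k,\sigma_k)$ is a trap, and let $F(y)=f(y)+\sigma_k\|y-\bar x_k\|$. For either outcome of Step 3, Lemma 1 gives

$$F(\bar x_{k+1})\le F(\bar x_k)\qquad\text{and}\qquad F(\bar x_{k+1})\le F(y)+4\eta_k\ \text{ for all $y$ on }\Gamma.$$

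By the triangle inequality,

$$f(y)+\sigma_k\|y-\bar x_{k+1}\|-f(\bar x_{k+1})\ge F(y)-F(\bar x_{k+1}).$$

The right-hand side is positive on $\partial Q_k$ and is at least $-4\eta_k$ on the cuts. The cut that bounds $Q_{k+1}$ is at distance at least $r_k/6$ from $\bar x_{k+1}$, and $(\sigma_{k+1}-\sigma_k)r_k/6>4\eta_k$. Thus $(Q_{k+1},\bar x_{k+1},\sigma_{k+1})$ is a trap. □

**Theorem 1** *Let $n=2$, $m\ge0$ and $\kappa\ge2$, and suppose that A1–A3 hold. Then Algorithm 1 returns an $\epsilon$-stationary point with*

$$FE\le m\qquad\text{and}\qquad GE\le C_p\left[\Big(\frac{\kappa}{m+1}\Big)^{1/p}+\log\kappa\right], \tag{2.5}$$

*where $C_p$ depends only on $p$.*

*Proof* We may assume that $\|\nabla f(x_0)\|>\epsilon$. The inequality in Step 1 reads $10^p\beta_p\kappa a_k^p\le1/4$, so the algorithm stops at an iteration $T=\mathcal O(\log\kappa)$. By Lemma 2, $Q_T$ contains an $(\epsilon/2)$-stationary point. Applying (2.1) at this point and at the returned point, we see that the latter is $\epsilon$-stationary.

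Since $\sum_ka_k^{1/4}<21$, we have $FE\le j_0+\sum_kj_k\le22m/25$. Similarly,

$$GE\le1+p^2+4p\Big(q_0+\sum_{k<T}q_k\Big)\le1+p^2+4p\,(22\bar q+T+1).$$

This proves (2.5). □

## 3 A matching lower bound

In this section budgets are strict: a method that tries to exceed one is stopped. We consider a method that makes $N$ calls, at most $m<N$ of which are function evaluations.

The hard function is a smoothed cone in which we dig a valley, from left to right, while the method runs. Calls ahead of the valley are answered as if the valley did not exist. When the valley reaches such a point, it must honor the answer.

- A gradient is honored by a small terrace in the wall of the valley. This uses up $\mathcal O(1)$ units of length.
- A function value is honored by steering the whole valley around the point. This uses up a length proportional to the width of the valley.

With width of order $N/(m+1)$, the length and the depth of the valley are of order $N$. Its walls then have slope of order $m+1$, and this slope determines the Lipschitz constant.

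Hidden paths are a classical tool for lower bounds [7, 12], and hiding the variation of $f$ between gradient calls is the idea behind the deterministic bound in [4]. The difficulty here is to do both at once, without creating stationary points in the part of the valley that the method can inspect.

### 3.1 Auxiliary results

Consider finitely many points $x_i$, $i\in P$, in a space with norm $|\cdot|$. Give them weights $\mu_i\ge1$, and write $\mu(J)=\sum_{i\in J}\mu_i$. Given $\theta>0$, we say that $x$ is *$\theta$-crowded* if there is a nonempty set $J\subset P$ such that

$$|x-x_i|<\theta\mu(J)\quad\text{for all }i\in J. \tag{3.1}$$

The set of $\theta$-crowded points is open, and it can only grow when points are added.

The first of the next two lemmas combines Cartan's covering argument [3] with the merging of balls used, for example, in [11]. The second builds the terraces by an infimal formula in the spirit of McShane [9]. Both are proved in the Appendix.

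**Lemma 3** *There are pairwise disjoint closed balls $\mathcal B_l$ and pairwise disjoint nonempty sets $J_l\subset P$ such that:*

*(i) $\mathcal B_l$ has radius $3\theta\mu(J_l)$ and contains $x_i$ for all $i\in J_l$;*

*(ii) every point within distance $\theta$ of a $\theta$-crowded point is interior to some $\mathcal B_l$.*

For $d=(d_1,d_2)$, define $\nu(d)=2\max\{0,|d_1|-d_2\}$. We will use functions $h:\mathbb R^2\to\mathbb R$ such that

$$h(\xi+d)\le h(\xi)+\nu(d)\quad\text{for all }\xi,d\in\mathbb R^2. \tag{3.2}$$

Such a function is $2\sqrt2$-Lipschitz, and it is nonincreasing in the directions $(1,1)$ and $(-1,1)$.

**Lemma 4** *Let $\phi(s,y)=\tau(s)-y$, where $\tau$ is $\frac12$-Lipschitz, and let $\xi_i$, $i\in P$, be finitely many points of $\mathbb R^2$. Then there is a function $h\le\phi$ that satisfies (3.2) and is constant on each square $\xi_i+[-1,1]^2$. Moreover, if $h(\xi)\ne\phi(\xi)$, then there is a nonempty set $J\subset P$ such that*

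$$\|\xi-\xi_i\|_\infty<8|J|\quad\text{for all }i\in J. \tag{3.3}$$

Fix an even $C^\infty$ function $\zeta\ge0$ supported in $[-\frac12,\frac12]$, with $\int\zeta=1$. The next lemma extends the valley across a vertical strip. The graph of $\gamma$ will be the floor of the valley, and $h$ will describe its depth.

**Lemma 5** *Let $\phi$ be as in Lemma 4, let $t_*\in\mathbb R$, and let $z<z'\le+\infty$. Consider finitely many points $x_i=(s_i,t_i)$, $i\in P$, with $z<s_i<z'$ and weights $\mu_i\ge1$. Suppose that neither $z$ nor $z'$ (if finite) is $400$-crowded for the weighted abscissae $s_i\in\mathbb R$. Then there are $\gamma\in C^\infty(\mathbb R)$ and $h:\mathbb R^2\to\mathbb R$ such that:*

*(a) $\gamma(s)=t_*$ for $s\le z+1$, $\gamma$ is constant for $s\ge z'-1$, $|\gamma'|\le\frac14$, and each $|\gamma^{(j)}|$, $j\ge2$, is bounded by a constant that depends only on $j$;*

*(b) $h\le\phi$, $h$ satisfies (3.2), and $h(s,y)=\phi(s,y)$ whenever $|y|\le2$, $s\le z+1$ or $s\ge z'-1$;*

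*(c) for each $i\in P$, the number $y_i=t_i-\gamma(s_i)$ satisfies $|y_i|\ge15\mu_i$, and $h$ is constant on $(s_i,|y_i|)+[-1,1]^2$.*

*Proof* Apply Lemma 3 to the points $x_i$, with $\theta=60$ and the norm $|(s,t)|_*=|s|+4|t|$. The balls $\mathcal B_l$ are disjoint rhombi whose sides have slopes $\pm\frac14$. If $\mathcal B_l$ contained a point with $s\le z+2$, then

$$0<s_i-z\le360\mu(J_l)+2<400\mu(J_l)\quad\text{for all }i\in J_l,$$

contrary to the assumption on $z$. The same argument applies to $z'$. Hence all the rhombi lie in $\{z+2<s<z'-2\}$.

Draw a curve from left to right, starting horizontally at height $t_*$. When it meets a rhombus, let it follow the side that it has met until it reaches the top or the bottom vertex, and then continue horizontally. Since the rhombi are disjoint, each is met at most once. The curve is the graph of a $\frac14$-Lipschitz function $\gamma_0$, and it avoids the interiors of the rhombi.

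The function $\gamma=\zeta*\gamma_0$ satisfies (a), and $|\gamma-\gamma_0|\le\frac18$. By Lemma 3(ii),

$$\text{no point }(s,\gamma(s))\text{ is $60$-crowded for the norm }|\cdot|_*. \tag{3.4}$$

Taking $s=s_i$ and $J=\{i\}$, we get $4|y_i|\ge60\mu_i$. Let $h$ be given by Lemma 4 with $\xi_i=(s_i,|y_i|)$. Then (c) and the first two claims in (b) hold.

Finally, suppose that $h(s,y)\ne\phi(s,y)$, and let $J$ satisfy (3.3). If $|y|\le2$, then for all $i\in J$ we have $|s_i-s|<8|J|$ and $|y_i|<10|J|$. It follows that $|t_i-\gamma(s)|<12|J|$, and so

$$|x_i-(s,\gamma(s))|_*<56|J|\le60\mu(J),$$

contradicting (3.4). If $s\le z+1$, then $0<s_i-z<9|J|$ for all $i\in J$, contradicting the assumption on $z$. The case $s\ge z'-1$ is analogous. □

### 3.2 The resisting oracle

Given integers $0\le m<N$, define

$$W=\Big\lceil\frac N{m+1}\Big\rceil,\qquad G=1000(m+1),\qquad Z=5000N,$$

$$\tau(s)=3+\frac2G\big(Z-|s-Z|\big),\qquad \phi(s,y)=\tau(s)-y,\qquad b(x)=\sqrt{1+\|x\|^2}.$$

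Then $\tau$ is $\frac12$-Lipschitz, $\tau(s)=3+2s/G$ for $s\le Z$, and

$$\max\tau=3+2Z/G\le13W. \tag{3.5}$$

We will construct $\gamma:\mathbb R\to\mathbb R$ and $h:\mathbb R^2\to\mathbb R$. They determine the hard function $f$ through

$$\begin{aligned}
w(s,y)&=\max\{0,h(s,|y|)\}, & v&=(\zeta\otimes\zeta)*w,\\
u(s,t)&=G\,v\big(s,t-\gamma(s)\big), & f&=b-u.
\end{aligned} \tag{3.6}$$

Initially, set $z_0=0$, and define $\gamma=0$ and $h=\phi$ for $s\le0$. Suppose that $\gamma$ and $h$ have been defined for $s\le z_{k-1}$, and that the $k$th call is made at $x_k=(s_k,t_k)$. The oracle proceeds as follows.

1. It sets $\mu_k=W$ if the call is a function evaluation, and $\mu_k=1$ otherwise.
2. It takes $z_k$ as the smallest nonnegative number that is not $400$-crowded for the weighted abscissae $s_1,\dots,s_k$. Note that $z_k\ge z_{k-1}$.
3. If $z_k>z_{k-1}$, it extends $\gamma$ and $h$ to $z_{k-1}\le s\le z_k$ by Lemma 5, with $z=z_{k-1}$, $z'=z_k$, $t_*=\gamma(z_{k-1})$ and
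$$P=P_k\equiv\{i<k:\ z_{k-1}<s_i<z_k\}.$$
4. It answers according to $f$ if $s_k<z_k$, and according to $b$ if $s_k>z_k$.

After the $N$th call, item 3 is executed once more, with $k=N+1$ and $z_{N+1}=+\infty$.

Let us check that this procedure is well defined. The total weight is at most $N+m(W-1)\le2N$. By Lemma 3, the $400$-crowded numbers form an open set of measure at most $6\cdot400\cdot2N$. Hence $z_k$ exists, and

$$z_k\le4800N\le Z-1,\qquad |s_i-z_k|\ge400\qquad\text{for }1\le i\le k\le N. \tag{3.7}$$

Lemma 5 applies in item 3, because $P_k\subset\{1,\dots,k-1\}$ and no finite end of the strip is $400$-crowded for $s_1,\dots,s_{k-1}$. If $s_k<z_k$, then by (3.6) and (3.7) the function $f$ is already determined in a neighborhood of $x_k$.

By Lemma 5(a), the pieces of $\gamma$ join smoothly. The resulting function satisfies the same derivative bounds, and $|\gamma(s)|\le|s|/4$. By Lemma 5(b), the pieces of $h$ agree on the lines $s=z_k$. Splitting a segment at these lines and using the positive homogeneity of $\nu$, we see that $h$ satisfies (3.2) on $\mathbb R^2$. Moreover, $h\le\phi$, with equality for $|y|\le2$.

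The next lemma shows that the part of $f$ that the method can inspect has no small gradients.

**Lemma 6** *If $x=(s,t)$ and $s\le Z-1$, then $\|\nabla f(x)\|>1/10$.*

*Proof* Let $y=t-\gamma(s)$ and $(\alpha,\beta)=\nabla v(s,y)$. By (3.6),

$$\nabla u(x)=G\,\big(\alpha-\gamma'(s)\beta,\ \beta\big).$$

**Case I** $|y|\le1$ and $s\ge-1$.

On $(s,y)+[-1,1]^2$ we have $w(s',y')=3+2s'/G-|y'|$, and so $\alpha=2/G$. The vector $e=(1,\gamma'(s))$ satisfies $e^T\nabla u(x)=2$ and $e^T\nabla b(x)\le\|e\|\le5/4$. Hence $\|\nabla f(x)\|\ge3/5$.

**Case II** $|y|\le1$ and $s<-1$.

Here $\gamma$ vanishes near $s$. On $(s,y)+[-1,1]^2$, the function $w(s',y')=\max\{0,\tau(s')-|y'|\}$ is nondecreasing in $s'$. Thus $\alpha\ge0$ and

$$\frac{\partial f}{\partial s}(x)\le\frac{s}{\sqrt{2+s^2}}\le-\frac1{\sqrt3}.$$

**Case III** $|y|>1$.

By symmetry we may assume that $y>1$. In the upper half-plane $w=\max\{0,h\}$, which is nonincreasing in the directions $(\pm1,1)$. The same is then true of $v$ near $(s,y)$, and so $|\alpha|\le-\beta$. Let $e=(\pm1,2)$, with the sign chosen so that $e^Tx=|s|+2t$. Then

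$$e^T\nabla u(x)\le G\Big(|\alpha|+\frac{|\beta|}4+2\beta\Big)\le0.$$

Since $|t-y|\le|s|/4$, we also have

$$e^Tx\ge\frac{|s|}2+2y\qquad\text{and}\qquad b(x)\le1+|s|+|t|\le\frac54|s|+2y.$$

Therefore $e^T\nabla f(x)\ge e^Tx/b(x)\ge2/5$, which gives $\|\nabla f(x)\|\ge2/(5\sqrt5)>1/10$. □

**Lemma 7** *All the answers of the oracle agree with $f$, even if each of them includes all derivatives of positive order. Moreover, $\|\nabla f(x_k)\|>1/10$ for $k=1,\dots,N$.*

*Proof* If $s_k<z_k$, the answer was computed from $f$, and the bound follows from (3.7) and Lemma 6.

Suppose that $s_k>z_k$. By (3.7), $k\in P_j$ for some $j\in\{k+1,\dots,N+1\}$, and $[s_k-1,s_k+1]\subset(z_{j-1},z_j)$. Let $y_k=t_k-\gamma(s_k)$. By Lemma 5(c), $w$ is constant on $(s_k,y_k)+[-1,1]^2$. Hence $u$ is constant near $x_k$, and $f$ and $b$ have the same derivatives of positive order there. In particular, $\|\nabla f(x_k)\|>1/10$, because $s_k\ge400$.

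If the call is a function evaluation, then Lemma 5(c) also gives $|y_k|\ge15W$. By (3.5) and $h\le\phi$, the function $w$ vanishes for $|y|\ge13W$. So $u(x_k)=0$ and $f(x_k)=b(x_k)$. □

**Lemma 8** *The function $f$ is of class $C^\infty$, and $\nabla^pf$ is Lipschitz with constant $\Lambda_p(m+1)$, where $\Lambda_p$ depends only on $p$. For $\tilde x=(0,3Z)$ we have $f(\tilde x)-\inf f\le6Z$, and $\|x-\tilde x\|\le6Z$ for all $x\in\mathcal F(\tilde x)$.*

*Proof* Since $w$ is $2\sqrt2$-Lipschitz, the derivatives of $v$ of orders $1,\dots,p+1$ are bounded by constants that depend only on $p$. The same holds for $\gamma$ and $b$. The first claim follows from the chain rule and $G=1000(m+1)$.

Next, $G\le1000N$ and $W\le N$. Thus $0\le u\le G\max\tau=3G+2Z\le3Z$. If $u(s,t)\ne0$, then

$$|s|\le2Z+\tfrac32G+\tfrac12\le11501N\qquad\text{and}\qquad |t|\le\tfrac14|s|+13W+\tfrac12\le2890N.$$

Hence $f=b$ in a neighborhood of $\{\|x\|\ge3Z\}$. Consequently, $f(\tilde x)\le1+3Z$, while $\inf f\ge1-3Z$. Since $\|\nabla b(x)\|$ increases strictly with $\|x\|$, we also get $\mathcal F(\tilde x)\subset\{\|x\|\le3Z\}$. □

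**Theorem 2** *There is a constant $c_p>0$, depending only on $p$, with the following property. Let $n=2$, and let $0\le m<N$ be integers such that*

$$(m+1)N^p\le c_p\kappa. \tag{3.8}$$

*Consider any deterministic method that makes fewer than $N$ calls, at most $m$ of which are function evaluations. Then there is a $C^\infty$ function satisfying A1–A3 on which the method does not return an $\epsilon$-stationary point. This remains true if every call also returns all derivatives of positive order.*

*Proof* Add a gradient evaluation at the returned point, and repeat it until there are exactly $N$ calls. Let $\lambda=D/(60Z)$, and run the method against the resisting oracle through the change of scale

$$\tilde f(x)=10\,\epsilon\lambda\, f\Big(\tilde x+\frac{x-x_0}{\lambda}\Big).$$

By Lemma 7 and determinism, the method makes the same calls on the final function $\tilde f$, and $\|\nabla\tilde f\|>\epsilon$ at all of them.

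By Lemma 8, $\tilde f(x_0)-\inf\tilde f\le\epsilon D\le\Delta$, and the set (1.2) for $\tilde f$ lies within distance $D/10\le R$ of $x_0$. Moreover, $\nabla^p\tilde f$ is Lipschitz with constant

$$10\,\epsilon\lambda^{-p}\Lambda_p(m+1)=10\Lambda_p(3\cdot10^5)^p\,\frac{(m+1)N^p}{\kappa}\,L.$$

This is at most $L$ when (3.8) holds with $c_p^{-1}=10\Lambda_p(3\cdot10^5)^p$. □

**Remark 3** The restriction to deterministic methods cannot be removed. For $p=1$, $R=+\infty$ and $m=0$, Theorem 2 gives a bound of order $\epsilon^{-2}$, whereas the randomized method in [13] needs only $\tilde{\mathcal O}(\epsilon^{-4/3})$ gradient evaluations in the plane.

### 3.3 Optimal number of calls of the oracle

Let $\mathcal N(m)$ be the least worst-case number of calls among the deterministic methods that use at most $m$ function evaluations and return an $\epsilon$-stationary point for every $f$ satisfying A1–A3. Set $\kappa_p=\max\{2,1/c_p\}$. Below, the constants in $\Theta(\cdot)$ depend only on $p$.

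**Corollary 1** *If $n=2$ and $\kappa\ge\kappa_p$, then for every integer $m\ge0$,*

$$\mathcal N(m)=\Theta\left(\Big(\frac{\kappa}{m+1}\Big)^{1/p}+\kappa^{1/(p+1)}\right).$$

*Proof* For the upper bound, apply Theorem 1 with the budget $\min\{m,\lfloor\kappa^{1/(p+1)}\rfloor\}$.

For the lower bound, let $N=\mathcal N(m)+1$. An optimal method uses at most $m'=\min\{m,N-1\}$ function evaluations, so Theorem 2 gives $(m'+1)N^p>c_p\kappa$. Therefore

$$(m+1)N^p>c_p\kappa\qquad\text{and}\qquad N^{p+1}>c_p\kappa\ge1.$$

In particular $N\ge2$, and so $\mathcal N(m)\ge N/2$. □

It follows that a method can attain the best possible order $\kappa^{1/(p+1)}$ only if it is allowed a number of function evaluations of that same order.

We now return to the situation that motivates [5], in which function evaluations are expensive. Given a price $\omega\ge1$, let the cost of a run be

$$CO=\omega\,FE+GE.$$

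**Corollary 2** *Let $n=2$, $\kappa\ge\kappa_p$ and $\omega\ge1$. Among the deterministic methods that return an $\epsilon$-stationary point for every $f$ satisfying A1–A3, the optimal worst-case value of $CO$ is*

$$\Theta\left(\min\left\{(\omega\kappa)^{1/(p+1)},\ \kappa^{1/p}\right\}\right).$$

*Proof* The two upper bounds follow from Theorem 1, with $m=\lfloor(\omega\kappa)^{1/(p+1)}/\omega\rfloor$ and $m=0$, respectively.

Conversely, a method with worst-case cost $K$ makes at most $\lfloor K\rfloor$ calls, and at most $\lfloor K/\omega\rfloor$ of them are function evaluations. By Theorem 2,

$$(\lfloor K/\omega\rfloor+1)(\lfloor K\rfloor+1)^p>c_p\kappa\ge1.$$

Hence $K\ge1$ and $2^{p+1}\max\{K^{p+1}/\omega,\,K^p\}>c_p\kappa$, which gives the lower bound. □

For $p=1$ and $1\le\omega\le\kappa$, the optimal cost is of order $\sqrt{\omega\kappa}$. By comparison, never evaluating $f$ costs order $\kappa$, and evaluating $f$ at every point visited costs order $\omega\sqrt\kappa$. Giving up function evaluations is therefore optimal in order only when $\omega$ is at least of order $\kappa$, that is, when one of them costs about as much as an entire run without them.

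## 4 Conclusion

For deterministic methods in the plane, we have shown that the price of rationing function evaluations is governed by the product $(m+1)N^p$. Here $N$ is the total number of calls and $m<N$ is the number of function evaluations allowed. Under A1–A3 and for large $\kappa$, this product must be at least of order $\kappa$, and Algorithm 1 attains the resulting bound (1.4). In particular, for Lipschitz gradients and without A3, the order $\epsilon^{-2}$ of the conservative variant of AdaTrust cannot be improved deterministically with any bounded number of function evaluations. It can be improved in the plane with any budget that grows without bound as $\epsilon\to0$.

Unlike AdaTrust, Algorithm 1 uses $L$, $D$ and $\epsilon$. Its constants have not been optimized, and we make no claim about its practical performance. We leave open whether a parameter-free method attains (1.4), and what the corresponding trade-off is for randomized methods.

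## Appendix

### Proof of Lemma 3

Call a nonempty set $J\subset P$ a *cluster* if some point $x$ satisfies (3.1), and call such a point a *witness* of $J$. Choose a cluster $J_1$ of maximal weight, then a cluster $J_2$ of maximal weight among those disjoint from $J_1$, and so on, until every cluster meets a chosen one. Fix a witness $c_l$ of $J_l$, and let $\mathcal B_l$ be the closed ball with center $c_l$ and radius $3\theta\mu(J_l)$. Then (i) holds.

Let $x$ be a witness of a cluster $J$, and let $l$ be the first index such that $J\cap J_l\ne\emptyset$. By the choice of $J_l$, we have $\mu(J)\le\mu(J_l)$. The triangle inequality through a point $x_i$ with $i\in J\cap J_l$ gives $|x-c_l|<2\theta\mu(J_l)$. Since $\mu(J_l)\ge1$, (ii) holds.

It remains to make the balls disjoint. Suppose that two of them intersect, and denote their centers by $c,c'$ and their radii by $\rho,\rho'$. Then both are contained in the ball with center $(\rho c+\rho'c')/(\rho+\rho')$ and radius $\rho+\rho'$. Replace them by this ball, and replace their index sets by the union. This operation preserves (i) and (ii) and reduces the number of balls. After finitely many such operations the balls are pairwise disjoint. □

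### Proof of Lemma 4

We first show that

$$\nu(d)\ge\phi(\xi+d)-\phi(\xi)+\tfrac12\|d\|_\infty\quad\text{for all }\xi,d\in\mathbb R^2. \tag{A.1}$$

The right-hand side is at most $\frac12|d_1|-d_2+\frac12\|d\|_\infty$. This number equals

$$\begin{cases}\frac12(|d_1|-d_2), & \text{if } d_2\ge|d_1|,\\[2pt] |d_1|-d_2, & \text{if } |d_2|\le|d_1|,\\[2pt] \frac12|d_1|-\frac32d_2, & \text{if } d_2\le-|d_1|,\end{cases}$$

and in each case it is at most $\nu(d)$.

Let $S_i=\xi_i+[-1,1]^2$. A *chain ending at $\xi$* is a sequence $\xi^0,\dots,\xi^k=\xi$, with $k\ge0$, in which each step is either paid or free. A paid step costs $\nu(\xi^j-\xi^{j-1})$. A free step costs nothing and carries a label $i\in P$, and both of its ends must lie in $S_i$. The *value* of the chain is $\phi(\xi^0)$ plus the sum of the costs. Define $h(\xi)$ as the infimum of the values of the chains ending at $\xi$.

Suppose that two free steps have the same label. We can then replace the part of the chain from the start of the first to the end of the second by a single free step. Since costs are nonnegative, the value does not increase. So it suffices to consider chains with distinct labels.

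For such a chain, let $J$ be its set of labels, and let $\ell$ be the total length of its paid steps in the norm $\|\cdot\|_\infty$. A free step changes $\phi$ by at most $3$. Summing (A.1) over the paid steps, we see that the value of the chain is at least

$$\phi(\xi)+\frac\ell2-3|J|. \tag{A.2}$$

In particular, $h\ge\phi-3|P|$. The chain with $k=0$ gives $h\le\phi$, so $h$ is finite. Appending a paid step gives (3.2), and appending a free step shows that $h$ is constant on each $S_i$.

Finally, suppose that $h(\xi)<\phi(\xi)$. By (A.2), some chain with distinct labels ending at $\xi$ has $\ell<6|J|$, and so $J\ne\emptyset$. For $i\in J$, the step with label $i$ ends within distance $1$ of $\xi_i$. The rest of the chain has length at most $\ell+2(|J|-1)$. Thus

$$\|\xi-\xi_i\|_\infty\le\ell+2(|J|-1)+1<8|J|,$$

which is (3.3). □

## References

1. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)
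2. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
3. Cartan, H.: Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. Ann. Sci. École Norm. Sup. **45**, 255–346 (1928)
4. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513 (2022)
5. Grapiglia, G.N., Stella, G.F.D.: An adaptive trust-region method without function evaluations. Comput. Optim. Appl. **82**, 31–60 (2022)
6. Gratton, S., Jerad, S., Toint, Ph.L.: Complexity of a class of first-order objective-function-free optimization algorithms. arXiv:2203.01647 (2022)
7. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)
8. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)
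9. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. **40**, 837–842 (1934)
10. Ou, W., Wang, X.: Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990 (2026)
11. Sandier, E.: Lower bounds for the energy of unit vector fields and applications. J. Funct. Anal. **152**, 379–403 (1998)
12. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**, 60–80 (1993)
13. Zhou, H., Sugiyama, M., Suzuki, T.: Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791 (2026)
14. Zhou, H., Suzuki, T.: On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295 (2026)
15. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.44190
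16. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959
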